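# The Effective Sample Size of Source-to-Target Distance Covariance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source-to-target distance covariance weights transport a dose-response curve from $n_S$ labelled source units to a population represented by $n_T$ unlabelled target units. Such methods are attractive when the source is a large database and the target is a small cohort. We ask how much of the source sample the weights then use. For $p\ge2$ continuous covariates and any $n_T\le n_S$, we show that their effective sample size has exact order
$$n_S^{1/(2p+1)}\,n_T^{2p/(2p+1)}.$$
This holds under strong overlap, and even without confounding or covariate shift. The optimizer concentrates on source units that are very close to individual target units. We also find the exact order for every ridge penalty, and show that the full order $n_S$ is recovered, for small target samples, only when the penalty is at least of order $n_Sn_T^{-1-1/p}$. Finally, we derive the integrated risk of the two-sample local polynomial estimator. Even with the true outcome regression, the unpenalized weights give a slower rate than the oracle weights exactly when $n_T\ll n_S\ll n_T^{(2p+5)/4}$.

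*Keywords:* average dose-response function, balancing weights, covariate shift, distance covariance, matching, unequal sample sizes

## 1 Introduction

Evidence about a continuous exposure often comes from a large source, such as a claims database, while the decision concerns a single hospital or region. Cheng and Chen (2026) estimate the average dose-response function (ADRF) of such a target population from source outcomes and target covariates. Their two-sample local polynomial (TSLP) estimator smooths a pseudo-outcome modelled on that of Kennedy et al. (2017). Its weights minimize a source-to-target version of the criterion that defines the distance covariance optimal weights (DCOW) of Huling, Greifer and Chen (2024), which builds on energy balancing (Huling and Mak, 2024).

The available theory suggests that the two samples play separate roles. Outcome noise contributes $(n_Sh)^{-1/2}$ to the error at bandwidth $h$, and the target sample contributes $n_T^{-1/2}$. That theory, however, takes the two sample sizes to be proportional. Its convergence theorem for the weights also concerns minimizers over a Sobolev class, whereas the implemented weights solve a finite quadratic program. In the one-sample problem, Huling, Greifer and Chen (2024) report that unpenalized weights are seldom highly variable. To our knowledge, nothing has been proved about the computed weights when $n_T$ is much smaller than $n_S$.

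Two neighbouring literatures are relevant. For binary treatments, unpenalized balancing over Lipschitz functions is nearest-neighbour matching (Kallus, 2020), and the number of matches governs efficiency (Abadie and Imbens, 2006; Lin, Ding and Han, 2023). With a continuous treatment, each target unit must be represented across a whole interval of doses, so it is unclear how many matches an optimizer will choose. In numerical integration, Hayakawa (2026) and Neumayer, Schäfer and Ullrich (2026) bound the error of positive weights on random nodes, and Colasanto et al. (2026) give sharp energy-distance rates for freely placed nodes. The random-node bounds assume sampling from the target measure or from a density with respect to it. Here the target measure is supported on $n_T$ lines in covariate-treatment space, and no source unit lies on any of them.

This paper has three main results. First, we determine the order of the effective sample size of the computed weights, with no logarithmic gap when $p\ge2$. The weights use about $(n_S/n_T)^{1/(2p+1)}$ source units per target unit. With five covariates, the source sample must grow by a factor of $2^{11}$ to double this quantity.

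Second, we determine the same order along the entire ridge path. The result gives a tuning rule that depends only on $n_S$, $n_T$ and $p$.

Third, we obtain matching upper and lower bounds for the risk of the TSLP estimator. They identify the sample sizes at which the concentration of the weights slows its rate of convergence.

## 2 Notation and problem setup

Write $n=n_S$ and $k=n_T$. The source units $(X_i,A_i,Y_i)$ are i.i.d. from $\mathbb P_S$. The target covariates $X_j^T$ are i.i.d. from $\mathbb P_T^X$ and independent of the source. Densities are denoted by $p_S(x,a)$, $p_S(x)$, $p_S(a)$ and $p_T(x)$. Let $\mu^*(x,a)$ and $\tau^2(x,a)$ be the conditional mean and variance of $Y$ in the source. Under the identification conditions of Cheng and Chen (2026), the target ADRF and the oracle weight are
$$\theta(a)=\mathbb E_T\{\mu^*(X,a)\},\qquad w^*(x,a)=\frac{p_T(x)p_S(a)}{p_S(x,a)}.$$

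**Assumption 1 (Bounded design).** The covariates lie in $[0,1]^p$ and the treatment lies in $[0,1]$. For a constant $\Gamma>1$, we have $p_S(x)\le\Gamma$ and $\Gamma^{-1}\le p_S(a)\le\Gamma$ on these sets.

**Assumption 2 (Overlap).** $p_T(x)p_S(a)\le\Gamma p_S(x,a)$ for all $(x,a)$.

These conditions imply $p_T(x)\le\Gamma^2$, and they require no smoothness. Limits are taken as $n\to\infty$ along any sequence with $1\le k\le n$, so $k$ may stay bounded. We write $U_n\asymp_Pu_n$ if both $U_n/u_n$ and $u_n/U_n$ are $O_P(1)$, and $u_n\ll u_n'$ if $u_n/u_n'\to0$. Positive constants $c$ and $C$ never depend on the sample sizes or tuning parameters.

### 2.1 The finite-sample weighting problem

We use normalized weights $v_i=w_i/n$, so that $v$ is a probability vector. Let $\phi_T$ and $\phi_A$ be the empirical characteristic functions of the target covariates and the source treatments. Put $\omega_d(t)=\{c_d\|t\|^{d+1}\}^{-1}$, where $c_d$ is the constant for which
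$$\int_{\mathbb R^d}(1-\cos t^\top x)\,\omega_d(t)\,dt=\|x\|\tag{1}$$
(Székely, Rizzo and Bakirov, 2007, Lemma 1). After factoring its first integrand, the criterion of Cheng and Chen (2026) is
$$
\begin{aligned}
D(v)={}&\iint\Big|\sum_{l}v_l\{e^{\mathrm it^\top X_l}-\phi_T(t)\}\{e^{\mathrm isA_l}-\phi_A(s)\}\Big|^2\omega_p(t)\omega_1(s)\,dt\,ds\\
&+\int\Big|\sum_lv_le^{\mathrm it^\top X_l}-\phi_T(t)\Big|^2\omega_p(t)\,dt+\int\Big|\sum_lv_le^{\mathrm isA_l}-\phi_A(s)\Big|^2\omega_1(s)\,ds .
\end{aligned}
$$
For a deterministic sequence $\lambda=\lambda_n\ge0$, consider
$$\min_v\;D(v)+\lambda\|v\|^2\quad\text{subject to}\quad\sum_iv_i=1,\quad0\le v_i\le M/n,\tag{2}$$
where $n/4\le M\le\infty$. The implementation of Cheng and Chen (2026) has $\lambda=0$ and $M=\max(500,n/4)$. The ridge term is the penalty of Huling, Greifer and Chen (2024).

Throughout, $\hat v$ is any feasible vector, computed from the covariates and treatments, whose objective is at most a fixed multiple of the minimum. Our object of study is the effective sample size of Kish (1965),
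$$\mathrm{ESS}(v)=\frac{(\sum_iw_i)^2}{\sum_iw_i^2}=\frac1{\|v\|^2}.$$
For the oracle weights it has order $n$.

## 3 Properties of the weighting criterion

### 3.1 Why good balance forces concentration

Let $\mathcal N(r)=\{i:\min_j\|X_i-X_j^T\|\le2r\}$ index the source units near the target sample. Under Assumption 1,
$$\mathbb E|\mathcal N(r)|\le Cnkr^p.\tag{3}$$
Thus $\mathcal N(r_m)$ contains $O_P(m)$ units at the radius
$$r_m=\{m/(nk)\}^{1/p}.$$

**Proposition 1 (Consequences of balance).** *Under Assumptions 1 and 2, every probability vector $v$ satisfies*
$$\sum_{i\notin\mathcal N(r)}v_i\le C\{kD(v)/r\}^{1/2}\qquad(r>0)\tag{4}$$
*and*
$$\|v\|^2\le W_{r,\ell}+\frac{CD(v)}{r\ell}\qquad(0<r,\ell\le1).\tag{5}$$
*Here $W_{r,\ell}\ge0$ does not depend on $v$, and $\mathbb EW_{r,\ell}\le C(k^{-1}+r^p)(n^{-1}+\ell)$.*

Supplementary Section A contains the proof. The two inequalities act in opposite directions. By (4), a small criterion confines the weight to a neighbourhood of the target sample. By (5), it also forces the weight to spread over enough units to cover the treatment range.

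### 3.2 Attainable balance

To apply Proposition 1, we need to know how small $D$ can be made. Define
$$\rho=(n/k)^{1/(2p+1)},\qquad n_*=k\rho=n^{1/(2p+1)}k^{2p/(2p+1)}.$$
Let $\beta=1/p$ when $p\ge2$, and fix any $\beta\in(0,1)$ when $p=1$. Put $\Lambda=k^{1/p-\beta}$, which equals one when $p\ge2$.

**Proposition 2 (Attainable balance).** *Under Assumptions 1 and 2, for each $m\in[n_*,n]$ there is a random probability vector $v$, possibly using auxiliary randomization, such that*
$$\mathbb ED(v)\le C\Lambda r_m/k,\qquad\mathbb E\|v\|^2\le C/m .$$

Supplementary Sections B and C contain the proof. We divide the treatment range into $J$ intervals and, in each interval, represent every target unit by two nearby source units. For $p\ge2$, the resulting bound on the criterion has order
$$\underbrace{k^{-1}(J/n)^{1/p}}_{\text{covariate mismatch}}+\underbrace{k^{-1-1/p}J^{-2}}_{\text{treatment discretization}},$$
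and the two terms balance at $J=\rho$. The main difficulty is the factor $k^{-1/p}$ in the second term. To obtain it, we choose the shares within all pairs jointly, so that the treatment errors of different target units cancel.

## 4 Optimization weights

Define
$$m_\lambda=\min\Big[n,\ \max\big\{n_*,\ k(\lambda^pn)^{1/(p+1)}\big\}\Big],\qquad\lambda_*=nk^{-1-1/p}.$$

**Theorem 1 (Effective sample size).** *Suppose Assumptions 1 and 2 hold and $p\ge2$.*

*(a) $\mathrm{ESS}(\hat v)\asymp_Pm_\lambda$. In particular, when $\lambda=0$,*
$$\mathrm{ESS}(\hat v)\asymp_Pn_S^{1/(2p+1)}n_T^{2p/(2p+1)}.$$

*(b) If $\lambda\le\lambda_*$, then $D(\hat v)\asymp_Pr_{m_\lambda}/k$. Moreover, for every sequence $L_n\to\infty$, the total weight outside $\mathcal N(L_nr_{m_\lambda})$ tends to zero in probability.*

*When $p=1$, both $\mathrm{ESS}(\hat v)/m_\lambda$ and its reciprocal are $O_P(k^\delta)$ for every $\delta>0$.*

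The proof, in Supplementary Section D, combines Propositions 1 and 2. The ridge path has three regimes.

| Penalty | Order of the effective sample size |
|---|---|
| $\lambda\le k^{-1/p}/\rho$ | $n^{1/(2p+1)}k^{2p/(2p+1)}$ |
| $k^{-1/p}/\rho\le\lambda\le\lambda_*$ | $k(\lambda^pn)^{1/(p+1)}$ |
| $\lambda\ge\lambda_*$ | $n$ |

When $k\ll n$, the full order $n$ therefore requires $\lambda\ge c\lambda_*$. A fixed positive penalty suffices only if $n=O(k^{1+1/p})$. Section D also shows that the effective sample size has order $n$ when $k>n$ and $p\ge2$.

The penalty $\lambda_*$ costs little balance. At this value $D(\hat v)$ has order $k^{-1-1/p}$, whereas the expected energy distance between the target sample and its own population has order $k^{-1}$. Smaller penalties give up source observations to reproduce sampling detail of the target covariates.

**Corollary 1 (Separation from the oracle weights).** *Under Assumptions 1 and 2, let $p\ge2$, $\lambda=0$ and $k\ll n$. Then $\hat w_i=n\hat v_i$ satisfies*
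$$\frac1n\sum_i|\hat w_i-w^*(X_i,A_i)|\to_P2,\qquad\frac1n\sum_i\{\hat w_i-w^*(X_i,A_i)\}^2\asymp_P(n/k)^{2p/(2p+1)}.$$

The corollary is also proved in Section D. It applies even if $w^*\equiv1$, so a low effective sample size need not indicate poor overlap. It does not conflict with the uniform convergence theorem of Cheng and Chen (2026), which restricts the weights to a Sobolev class.

## 5 Asymptotic risk of the TSLP estimator

Let $g_{ha}(A)=(1,(A-a)/h)^\top$ and $K_{ha}(A)=h^{-1}K\{(A-a)/h\}$. Define
$$\hat S_{ha}=\frac1n\sum_ig_{ha}(A_i)g_{ha}(A_i)^\top K_{ha}(A_i),\qquad L_i(a)=(1,0)\hat S_{ha}^{-1}g_{ha}(A_i)K_{ha}(A_i).$$
With outcome regression $\hat\mu$, the local linear TSLP estimator is
$$\hat\theta(a)=\frac1n\sum_iL_i(a)\Big[n\hat v_i\{Y_i-\hat\mu(X_i,A_i)\}+\frac1k\sum_j\hat\mu(X_j^T,A_i)\Big].$$
We take $\hat\mu$ to be fixed or fitted on independent data. The choice $\hat\mu=0$ gives an unaugmented estimator. Let $\mathcal D$ consist of $\hat\mu$ and all observed covariates and treatments.

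**Assumption 3 (Noise and smoothing).** The variance $\tau^2$ is bounded above and away from zero, and $p_S(a)$ is continuous on $[0,1]$. The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$, with $K(0)>0$. The bandwidth satisfies $h\to0$ and $nh/\log n\to\infty$.

**Assumption 4 (Nondegenerate curve).** The functions $\mu^*$, $\partial_a\mu^*$ and $\partial_a^2\mu^*$ are continuous on $[0,1]^{p+1}$. In addition, $\theta''\not\equiv0$ and $\int_0^1\operatorname{var}_T\{\mu^*(X,a)\}\,da>0$.

**Theorem 2 (Integrated variance and risk).** *Suppose Assumptions 1–3 hold and $p\ge2$.*

*(a) For every $\hat\mu$ as above,*
$$\int_0^1\operatorname{var}\{\hat\theta(a)\mid\mathcal D\}\,da\asymp_P\frac1{m_\lambda h}.$$

*(b) If also Assumption 4 holds, $k\to\infty$ and $\hat\mu=\mu^*$, then*
$$\mathbb E\Big[\int_0^1\{\hat\theta(a)-\theta(a)\}^2da\ \Big|\ \mathcal D\Big]\asymp_P\frac1{m_\lambda h}+h^4+\frac1k .$$

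*With the oracle weights in place of $n\hat v$, both statements hold with $n$ in place of $m_\lambda$.*

Supplementary Section E contains the proof. Part (a) shows that the unpenalized weights inflate the variance by a factor of order $(n/k)^{2p/(2p+1)}$, whichever outcome regression is supplied. Optimizing the bandwidth in part (b) gives the following comparison.

**Corollary 2 (Loss of rate).** *In the setting of Theorem 2(b), the best order of risk is $m_\lambda^{-4/5}+k^{-1}$, attained at $h=m_\lambda^{-1/5}$. The oracle weights give $n^{-4/5}+k^{-1}$.*

*(i) For $\lambda=0$, the ratio of these orders diverges if and only if $k\ll n\ll k^{(2p+5)/4}$.*

*(ii) For fixed $\lambda>0$, it diverges if and only if $k^{1+1/p}\ll n\ll k^{(p+1)/4}$. This range is nonempty exactly when $p\ge5$.*

*(iii) For $\lambda=\lambda_*$, it is bounded.*

For example, when $n=k^{5/4}$, the unpenalized weights increase the risk by a factor of order $k^{2p/(10p+5)}$.

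## 6 Discussion

When the source is the larger sample, source-to-target distance covariance weighting behaves like matching with a slowly growing number of matches. The amount of outcome information it retains is then governed mainly by the size of the unlabelled sample. The simulations of Cheng and Chen (2026) are unlikely to reveal this effect, since they have $n_S/n_T\le8$ and outcome noise with standard deviation $0.02$.

The loss can be avoided within the same quadratic program by taking $\lambda$ of order $n_Sn_T^{-1-1/p}$. A cap $M$ that does not grow with $n$ also prevents it, because every feasible vector has $\mathrm{ESS}\ge n/M$.

Our results have three limitations. They give orders and leave the dimension-dependent constants undetermined. For a scalar covariate and growing $k$, they leave a subpolynomial gap. Finally, Theorem 2 does not analyse the bias from a misspecified outcome regression, or regressions fitted on the same source outcomes.

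---

## SUPPLEMENTARY MATERIAL

## A The criterion as a Hilbert norm

### A.1 Feature representation

We use the standard embedding behind distance covariance (Sejdinovic et al., 2013). Let $H_X$ be the direct sum of $\mathbb R$ and the real Hilbert space of functions $u\in L^2(\omega_p)$ with $u(-t)=\overline{u(t)}$. Define $H_A$ in the same way from $\omega_1$. Set
$$\varphi(x)=(1,e^{\mathrm it^\top x}-1),\qquad\tilde\varphi(x)=(1,e^{\mathrm it^\top x}-\phi_T(t)),$$
and define $\psi(a),\tilde\psi(a)\in H_A$ analogously, using $\phi_A$. By (1), these features are uniformly bounded and
$$\|\varphi(x)-\varphi(x')\|^2=2\|x-x'\|,\qquad\|\psi(a)-\psi(a')\|^2=2|a-a'|.\tag{6}$$

Let $\mathbb P_k^X$ and $\mathbb P_n^A$ be the empirical laws of the target covariates and source treatments. Put
$$\mathbb P^v=\sum_iv_i\delta_{(X_i,A_i)},\qquad\nu=\mathbb P^v-\mathbb P_k^X\otimes\mathbb P_n^A.$$
The vector $\int\tilde\varphi\otimes\tilde\psi\,d\nu$ has four orthogonal components. One is $\int d\nu=0$, and the squared norms of the others are the three terms of $D(v)$. The map $(z,u)\mapsto(z,u+z(1-\phi_T))$ has bounded norm and sends $\varphi$ to $\tilde\varphi$. The same holds for $\psi$. Hence
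$$D(v)=\Big\|\int\tilde\varphi\otimes\tilde\psi\,d\nu\Big\|^2\le C\Big\|\int\varphi\otimes\psi\,d\nu\Big\|^2.\tag{7}$$
In particular, $D$ is convex on the feasible set of (2).

### A.2 Proof of Proposition 1

The argument uses the Fourier method for ball discrepancy (Beck and Chen, 1987). Let $B(y,r)$ be the closed ball, $b_r$ its volume, and $\chi_r$ the Fourier transform of the indicator of $B(0,r)$. The Bessel bound $|J_{p/2}(z)|\le Cz^{-1/2}$ and Plancherel's identity give
$$|\chi_r(t)|^2\le Cr^{p-1}\omega_p(t),\qquad\int|\chi_r|^2=Cr^p.$$
The first bound shows that the covariate marginal $\nu^X$ satisfies
$$\int\nu^X\{B(y,r)\}^2dy\le Cr^{p-1}D(v)\qquad(r>0).\tag{8}$$

For $r\le1$, the operator $(z,u)\mapsto\chi_r(z\phi_T+u)$ from $H_X$ to $L^2(dt)$ has squared norm at most $Cr^{p-1}$. It sends $\tilde\varphi(x)$ to $\chi_r(t)e^{\mathrm it^\top x}$. The corresponding operator on $H_A$, at radius $\ell\le1$, has bounded norm. Apply the tensor product of these operators to the first vector in (7), and use Plancherel's identity. With $R_{y,a}=B(y,r)\times[a-\ell,a+\ell]$, this gives
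$$\iint\nu(R_{y,a})^2\,dy\,da\le Cr^{p-1}D(v).\tag{9}$$

To prove (4), let $U=\bigcup_jB(X_j^T,r)$, whose volume is at most $kb_r$. Then
$$\int_U\mathbb P_k^X\{B(y,r)\}\,dy=b_r,\qquad\int_U\mathbb P^v\{B(y,r)\times[0,1]\}\,dy\le b_r\sum_{i\in\mathcal N(r)}v_i .$$
Subtracting, and applying the Cauchy–Schwarz inequality and (8), yields
$$b_r\sum_{i\notin\mathcal N(r)}v_i\le\{kb_r\cdot Cr^{p-1}D(v)\}^{1/2}.$$
This is (4).

To prove (5), note that nonnegativity of the weights gives
$$2\ell b_r\|v\|^2\le\iint\mathbb P^v(R_{y,a})^2\,dy\,da\le2\iint(\mathbb P_k^X\otimes\mathbb P_n^A)(R_{y,a})^2\,dy\,da+2\iint\nu(R_{y,a})^2\,dy\,da .$$
The samples are independent and the densities are bounded. The first integral on the right therefore has expectation at most
$$b_r(k^{-1}+\Gamma^2b_r)\cdot2\ell(n^{-1}+2\Gamma\ell).$$
Divide by $2\ell b_r$ and use (9). ∎

## B An offset inequality

Recall that $0<\beta<1$ and $\beta\le1/p$. Say that a subset of a separable Hilbert space has *width at most $R$* if, for each integer $d\ge0$, it lies within distance $R(1+d)^{-\beta/2}$ of a subspace of dimension at most $d$. This property passes to the closed convex hull.

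We use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). If $\gamma,\gamma'$ are independent standard Gaussian vectors, $F$ is a Lipschitz map between Euclidean spaces and $\Psi$ is convex, then
$$\mathbb E\Psi\{F(\gamma)-\mathbb EF(\gamma)\}\le\mathbb E\Psi\{\tfrac\pi2F'(\gamma)\gamma'\}.\tag{10}$$

**Lemma 1.** *Let $u_1,\dots,u_N$ belong to a set of width at most one, and let $\varepsilon_j$ be independent random signs. For each $c>0$,*
$$\mathbb E\Big[\sup_{\|f\|\le1}\sum_j\{\varepsilon_j\langle f,u_j\rangle-c|\langle f,u_j\rangle|\}\Big]^2\le C_\beta\,c^{-2\beta}N^{1-\beta}.$$

*Proof.* Put $Tz=\sum_jz_ju_j$ and $\Psi_c(z)=\min_{\|x\|_\infty\le c}\|T(z-x)\|^2$. This function is convex, and $\Psi_{tc}(tz)=t^2\Psi_c(z)$ for $t>0$. By the minimax theorem, the left side of the lemma equals $\mathbb E\Psi_c(\varepsilon)$. Conditioning a Gaussian vector on its signs and applying Jensen's inequality gives $\mathbb E\Psi_c(\varepsilon)\le\mathbb E\Psi_c(\sqrt{\pi/2}\,\gamma)$.

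Write $\gamma_S$ for $\gamma$ with the coordinates outside $S$ set to zero. It suffices to bound
$$\Theta=\sup_{S\ne\emptyset,\ c>0}\frac{c^{2\beta}\,\mathbb E\Psi_c(\gamma_S)}{|S|^{1-\beta}}$$
in terms of $\beta$ alone. This supremum is finite, because $\Psi_c(\gamma_S)\le\{\sum_j(|\gamma_j|-c)_+\}^2$.

Fix $S$, $c$ and $\eta>0$, and set $d=\lfloor\eta c^2|S|\rfloor$. Let $\Pi$ project onto the approximating subspace of dimension at most $d$. Within $\mathbb R^S$, let $P$ project onto the orthogonal complement of the kernel of $\Pi T$. Then $P$ has rank at most $d$, and $\Pi T(\gamma_S-P\gamma_S)=0$. Therefore
$$\mathbb E\|T(\gamma_S-P\gamma_S)\|^2\le\sum_{j\in S}\|u_j-\Pi u_j\|^2\le\eta^{-\beta}c^{-2\beta}|S|^{1-\beta}.\tag{11}$$

Let $F(\gamma)$ be the coordinatewise soft-thresholding of $P\gamma_S$ at level $c$. Since $\|P\gamma_S-F(\gamma)\|_\infty\le c$,
$$\Psi_{2c}(\gamma_S)\le2\|T(\gamma_S-P\gamma_S)\|^2+2\Psi_c\{F(\gamma)\}.\tag{12}$$
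The map $F$ is Lipschitz and odd, so it has mean zero. Almost surely, $F'(\gamma)\gamma'=(P\gamma_S')_{S'}$, where $S'=\{j:|(P\gamma_S)_j|>c\}$. Also $\mathbb E|S'|\le d/c^2\le\eta|S|$.

Apply (10). The vector $\gamma_S'-P\gamma_S'$ is centred and independent of $(\gamma,P\gamma_S')$, so Jensen's inequality allows us to replace $P\gamma'_S$ by $\gamma'_S$. Conditioning on $S'$ then gives
$$\mathbb E\Psi_c\{F(\gamma)\}\le\mathbb E\Psi_c(\tfrac\pi2\gamma'_{S'})\le(\tfrac\pi2)^4\Theta c^{-2\beta}\,\mathbb E|S'|^{1-\beta}\le(\tfrac\pi2)^4\Theta c^{-2\beta}(\eta|S|)^{1-\beta}.$$
Combining this with (11) and (12), and taking the supremum over $S$ and $c$, we obtain
$$\Theta\le8\eta^{-\beta}+8(\pi/2)^4\eta^{1-\beta}\Theta.$$
Choose $\eta$ so that the coefficient of $\Theta$ on the right is $1/2$. ∎

The next lemma uses offset symmetrization, as in Liang, Rakhlin and Sridharan (2015).

**Lemma 2.** *Let $U_1,\dots,U_N$ be independent centred vectors taking values in a set of width at most $R$. Let $q_1,\dots,q_N$ be nonnegative integers, and put $\alpha=\lceil6/(1-\beta)\rceil$. There is a random variable $Z\ge0$ with*
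$$\mathbb EZ^2\le CR^2\Big(\sum_jq_j^\alpha\Big)^{1-\beta}$$
*such that, for all $\|f\|\le1$, the variables $\xi_j=\langle f,U_j\rangle$ satisfy*
$$\Big|\sum_jq_j\xi_j\Big|+\Big|\sum_jq_j(|\xi_j|-\mathbb E|\xi_j|)\Big|\le\frac15\sum_jq_j\mathbb E|\xi_j|+Z .$$

*Proof.* By scaling, take $R=1$. First suppose that every $q_j$ equals one, and put $c=1/40$. For each of the four functions $\chi(t)=\pm t,\pm|t|$, define
$$Z_\chi=\sup_{\|f\|\le1}\sum_j\{\chi(\xi_j)-\mathbb E\chi(\xi_j)-c|\xi_j|-c\mathbb E|\xi_j|\}\ge0 .$$
Use Jensen's inequality to replace the expectations by independent copies, and exchange each variable with its copy at random. This gives
$$\mathbb EZ_\chi^2\le4\,\mathbb E\Big[\sup_{\|f\|\le1}\sum_j\{\varepsilon_j\chi(\xi_j)-c|\xi_j|\}\Big]^2.$$

Replacing one term $\varepsilon_j|\xi_j|$ by $\varepsilon_j\xi_j$ cannot decrease the right side. To see this, let $H(f)$ collect all other terms and put $s_\pm=\sup_f\{H(f)\pm\xi_j\}$. Then
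$$\sup_f\{H(f)+|\xi_j|\}=\max(s_+,s_-),\qquad0\le\sup_f\{H(f)-|\xi_j|\}\le\min(s_+,s_-).$$
After making these replacements one at a time, Lemma 1 shows that $Z_0=\max_\chi Z_\chi$ satisfies $\mathbb EZ_0^2\le CN^{1-\beta}$.

Let $L=\sum_j\mathbb E|\xi_j|$ and $\hat L=\sum_j|\xi_j|$. Both $|\sum_j\xi_j|$ and $|\hat L-L|$ are at most $c(\hat L+L)+Z_0$. It follows that $\hat L\le3L+2Z_0$, so each is at most $4cL+2Z_0$. The claim holds with $Z=4Z_0$.

For general $q_j$, apply this case to each set $\{j:q_j=l\}$, multiply by $l$, and add. That set has at most $l^{-\alpha}\sum_jq_j^\alpha$ elements. By Minkowski's inequality,
$$(\mathbb EZ^2)^{1/2}\le C\sum_{l\ge1}l\cdot l^{-3}\Big(\sum_jq_j^\alpha\Big)^{(1-\beta)/2},$$
and the series converges. ∎

**Lemma 3.** *If $I\subseteq[0,1]$ is an interval of length $\ell$, then the set*
$$\big\{\varphi(x)\otimes\{\psi(a)-\psi(a')\}:x\in[0,1]^p,\ a,a'\in I\big\}$$
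*has width at most $C\sqrt\ell$.*

*Proof.* For each real $d>0$ there is a subspace $V(d)\subset H_X$ of dimension at most $d$ within distance $Cd^{-\beta/2}$ of every $\varphi(x)$. For $d<1$, take the zero subspace. For $d\ge1$, take the span of the features on a regular grid and use (6).

Rounding $a$ and $a'$ to successive dyadic grids of $I$ gives $\psi(a)-\psi(a')=\sum_{j\ge1}y_j$. Here $\|y_j\|^2\le C\ell2^{-j}$, and $y_j$ lies in a fixed space $V_j'$ of dimension at most $2^j+1$.

Fix $\vartheta\in(1,1/\beta)$. The space $\sum_jV(d2^{-\vartheta j})\otimes V_j'$ has dimension at most $Cd$. Every element of the set lies within distance
$$C\sum_{j\ge1}(d2^{-\vartheta j})^{-\beta/2}(\ell2^{-j})^{1/2}\le C\sqrt\ell\,d^{-\beta/2}$$
of it. Rescale $d$. Dimension zero is covered because every element has norm at most $C\sqrt\ell$. ∎

## C Construction of balancing weights

### C.1 Ordering the covariate space

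We stratify along a space-filling curve, a device also used by He and Owen (2016).

**Lemma 4.** *For every integer $G\ge1$, there are probability measures $Q_g$, indexed cyclically by $g\in\mathbb Z/G\mathbb Z$, such that $\mathbb P_T^X=G^{-1}\sum_gQ_g$ and*
$$\sum_g\delta_g\le CG^{1-1/p},\qquad\delta_g=\operatorname{diam}(\operatorname{supp}Q_g\cup\operatorname{supp}Q_{g+1}).$$

*Proof.* The Hilbert curve $\mathsf h$ maps $[0,1]$ onto $[0,1]^p$ and is Hölder continuous with exponent $1/p$. Let $F^{-1}$ be the quantile function of $\min\mathsf h^{-1}(X_1^T)$. For $g=1,\dots,G$, let $Q_g$ be the law of $\mathsf h\{F^{-1}(U)\}$, where $U$ is uniform on $((g-1)/G,g/G)$.

There are points $0=t_0\le\dots\le t_G=1$ such that $Q_g$ is supported on $\mathsf h([t_{g-1},t_g])$. Hence $\delta_g\le C(t_{g+1}-t_{g-1})^{1/p}$ for $g<G$, and $\delta_G\le\sqrt p$. Sum these bounds using concavity. ∎

### C.2 One treatment interval

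For an interval $I$, let $H_I$ be the closed span of $\{\psi(a)-\psi(a'):a,a'\in I\}$. By (6) and polarization, the spaces $H_I$ of nonoverlapping intervals are orthogonal. Write $\bar\varphi_T=k^{-1}\sum_j\varphi(X_j^T)$.

**Lemma 5.** *Let $I\subseteq[0,1]$ have length $\ell>0$. Let $(X_i,A_i)$, $i\le N$, be i.i.d. from $\mathbb P_S(\cdot\mid A\in I)$ and independent of the target sample, where $N\ge k/(4\Gamma)$. There is a random probability vector $v$ on these units such that*
$$\sum_iv_i\varphi(X_i)\otimes\psi(A_i)-\bar\varphi_T\otimes\frac1N\sum_{i\le N}\psi(A_i)=e_X+e_A,\tag{13}$$
*where $e_A\in H_X\otimes H_I$ and*
$$\mathbb E\|e_X\|^2\le Ck^{-1}N^{-1/p},\qquad\mathbb E\|e_A\|^2\le C\ell k^{-1-\beta},\qquad\mathbb E\|v\|^2\le C/k .$$

*Proof.* **Step 1: labels.** Apply Lemma 4 with $G=\lceil N/(4\Gamma)\rceil$, and note that $G\ge ck$. Let $F_I$ be the source law of $A$ given $A\in I$. Assumption 2 gives
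$$\mathbb P_S^{X,A}(\cdot\mid A\in I)=\Gamma^{-1}\mathbb P_T^X\otimes F_I+(1-\Gamma^{-1})Q',$$
where $Q'$ is a probability measure whose treatment marginal is again $F_I$.

We may therefore generate each source unit as follows. With probability $\Gamma^{-1}$ it is marked, receives a uniform label $g$, and is drawn from $Q_g\otimes F_I$. Otherwise it is drawn from $Q'$. Likewise, target unit $j$ receives a uniform label $g_j$ and is drawn from $Q_{g_j}$.

For now, extend the source sample to an infinite i.i.d. sequence. Retain the first $N'$ marked units, where $N'$ is an independent Poisson variable with mean $G$. Call a label *full* if at least two retained units carry it. Labels fail to be full independently, each with probability $\varrho=2/e<1$.

Let $\mathcal F$ be generated by the marks, the labels, $N'$ and the target sample. Given $\mathcal F$, all source treatments are i.i.d. from $F_I$. Given also the treatments, the covariates of marked units are independent with their respective laws $Q_g$.

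**Step 2: moving target units to full labels.** Let $\sigma(g)$ be the first full label at or after $g$ in cyclic order. If no label is full, put $\sigma(g)=g$. Define
$$q_g=\#\{j:\sigma(g_j)=g\},\qquad\varphi_g=\int\varphi\,dQ_g,\qquad\bar\varphi_q=\frac1k\sum_gq_g\varphi_g .$$
Given $\sigma$, the count $q_g$ is binomial with mean $k|\sigma^{-1}(g)|/G$. Also $\mathbb P\{|\sigma^{-1}(g)|>l\}\le\varrho^l$. Since $k/G\le C$, it follows that
$$\mathbb Eq_g^s\le C_sk/G\qquad\text{for every integer }s\ge1.\tag{14}$$

We next show that
$$\mathbb E\|\bar\varphi_q-\bar\varphi_T\|^2\le Ck^{-1}G^{-1/p}.\tag{15}$$
Put $\Delta_g=\varphi_{g+1}-\varphi_g$, so that $\sum_g\Delta_g=0$ and $\|\Delta_g\|^2\le2\delta_g$. Let $\iota_{g,l}$ indicate that none of $g,\dots,g+l-1$ is full. Then
$$\bar\varphi_q-\bar\varphi_T=\frac1k\sum_j\{\varphi_{g_j}-\varphi(X_j^T)\}+\sum_{l=1}^G\Xi_l,\qquad\Xi_l=\frac1k\sum_j\iota_{g_j,l}\,\Delta_{g_j+l-1}.$$
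The first average has independent centred terms. By Lemma 4, its second moment is at most $Ck^{-1}G^{-1/p}$.

Given the set of full labels, $\Xi_l$ is an average of i.i.d. terms. Its expected conditional variance is at most $Ck^{-1}\varrho^lG^{-1/p}$. Its conditional mean equals
$$\frac1G\sum_g(\iota_{g,l}-\varrho^l)\Delta_{g+l-1}.$$
Each indicator is correlated with at most $2l$ of the indicators in this sum, and each covariance is at most $\varrho^l$ in absolute value. The conditional mean therefore has second moment at most $Cl\varrho^lG^{-1-1/p}$. Since $G\ge ck$ and $\sum_l(l\varrho^l)^{1/2}<\infty$, Minkowski's inequality proves (15).

**Step 3: sharing weight within pairs.** Condition on $\mathcal F$, and suppose that some label is full. For each full label $g$, denote its first two retained units by $(X_{(g)},A_{(g)})$ and $(X'_{(g)},A'_{(g)})$. Give them weights $q_gt_g/k$ and $q_g(1-t_g)/k$. All other units receive weight zero.

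Put $\psi_0=\psi-\int\psi\,dF_I$. Choose the shares $t_g\in[0,1]$ to minimize the norm of
$$e_A=\frac1k\sum_gq_g\varphi_g\otimes\{t_g\psi_0(A_{(g)})+(1-t_g)\psi_0(A'_{(g)})\}-\bar\varphi_q\otimes\frac1N\sum_{i\le N}\psi_0(A_i).$$
Among minimizers, take the one of least Euclidean norm. The shares then depend only on $\mathcal F$ and the treatments, and $e_A\in H_X\otimes H_I$.

We bound $\|e_A\|$ by duality, as is customary for positive quadrature (Mhaskar, Narcowich and Ward, 2001; Neumayer, Schäfer and Ullrich, 2026). For $\|f\|\le1$, write
$$\xi_g=\langle f,\varphi_g\otimes\psi_0(A_{(g)})\rangle,\quad\xi_g'=\langle f,\varphi_g\otimes\psi_0(A'_{(g)})\rangle,\quad\zeta_i=\langle f,\bar\varphi_q\otimes\psi_0(A_i)\rangle .$$
The minimax theorem and the identity $2\min(\xi,\xi')=\xi+\xi'-|\xi-\xi'|$ give
$$\|e_A\|=\sup_{\|f\|\le1}\Big\{\frac1{2k}\sum_gq_g(\xi_g+\xi_g'-|\xi_g-\xi_g'|)-\frac1N\sum_{i\le N}\zeta_i\Big\}.\tag{16}$$
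With expectations conditional on $\mathcal F$, let $L=k^{-1}\sum_gq_g\mathbb E|\xi_g-\xi_g'|$. The triangle and Jensen inequalities give
$$\mathbb E|\zeta_i|\le\frac1k\sum_gq_g\mathbb E|\xi_g|\le L .$$

Consider the four families $(\xi_g)$, $(\xi_g')$, $(\xi_g-\xi_g')$ and $(\zeta_i)$. Each arises from independent centred vectors in the closed convex hull of the set in Lemma 3. Apply Lemma 2 to each family separately, with multiplicities $q_g$ for the first three and unit multiplicities for the last. The expression in braces in (16) is then at most
$$\Big(\frac1{10}+\frac1{10}-\frac25+\frac15\Big)L+\frac{Z_1+Z_2+Z_3}{2k}+\frac{Z_4}N .$$
The coefficient of $L$ vanishes. Taking unconditional expectations, and using Jensen's inequality and (14), we obtain
$$\mathbb E\|e_A\|^2\le C\ell\Big\{k^{-2}\Big(\sum_g\mathbb Eq_g^\alpha\Big)^{1-\beta}+N^{-1-\beta}\Big\}\le C\ell k^{-1-\beta}.$$

**Step 4: the covariate error.** Let $g(i)$ be the label of a unit with positive weight. Since $\sum_iv_i\varphi_{g(i)}=\bar\varphi_q$, identity (13) holds with
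$$e_X=\sum_iv_i\{\varphi(X_i)-\varphi_{g(i)}\}\otimes\psi(A_i)+(\bar\varphi_q-\bar\varphi_T)\otimes\frac1N\sum_{i\le N}\psi(A_i).$$
Given $\mathcal F$ and the treatments, the terms of the first sum are independent and centred. By (14), its second moment is at most
$$Ck^{-2}\sum_g\delta_g\,\mathbb Eq_g^2\le Ck^{-1}G^{-1/p}.$$
The other term is controlled by (15). Also $\mathbb E\|v\|^2\le k^{-2}\sum_g\mathbb Eq_g^2\le C/k$.

It remains to handle the event that no label is full or that a retained unit has index above $N$. The first possibility has probability $\varrho^G$. The second requires $N'>N/(2\Gamma)$, or fewer than $N/(2\Gamma)$ marks among the first $N$ units. Chernoff bounds give total probability at most $Ce^{-cN}$.

On this event, use equal weights on the first $N$ units, set $e_A=0$, and let $e_X$ be the left side of (13), which is bounded. All three bounds persist, because $e^{-cN}\le Ck^{-1}N^{-1/p}$ and $N^{-1}\le C/k$. ∎

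### C.3 Proof of Proposition 2

By (7), it suffices to prove the first bound for $\|\int\varphi\otimes\psi\,d\nu\|^2$. We begin with $m=n_*$, for which
$$r_{n_*}=(\rho/n)^{1/p}=k^{-1/p}\rho^{-2}.\tag{17}$$

Divide $[0,1]$ into $J=\lceil\rho\rceil$ equal intervals, and let $N_b$ count the source units in interval $b$. Note that $n/J\ge k\rho^{2p}/2$. By Chernoff bounds, all $N_b$ lie in $[n/(2\Gamma J),\,2\Gamma n/J]$ outside an event of probability at most
$$2Je^{-cn/J}\le C\rho(k\rho^{2p})^{-2}\le Cr_{n_*}/k .$$
On that exceptional event, use equal weights.

Otherwise, condition on the interval memberships and apply Lemma 5 in each interval. Combine the resulting weights in proportions $N_b/n$. Then
$$\int\varphi\otimes\psi\,d\nu=\sum_b\frac{N_b}n\,e_{X,b}+\sum_b\frac{N_b}n\,e_{A,b}.$$
By convexity, the first sum has second moment at most $Ck^{-1}(J/n)^{1/p}$. The terms of the second sum lie in mutually orthogonal subspaces. Its second moment is therefore at most
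$$J\cdot CJ^{-2}\cdot J^{-1}k^{-1-\beta}=CJ^{-2}k^{-1-\beta}.$$
By (17), both bounds are at most $C\Lambda r_{n_*}/k$. Finally, $\mathbb E\|v\|^2\le C/(Jk)+1/n\le C/n_*$.

For general $m\in[n_*,n]$, put $n_0=k(n/m)^{(2p+1)/(2p)}$, which lies in $[k,n]$. Split the source sample into $\lfloor n/n_0\rfloor$ groups of nearly equal sizes $n_l$. These satisfy $\max(k,n_0/2)\le n_l\le3n_0$. Apply the case just proved to each group, with the same target sample. The resulting weights $v^{(l)}$ and signed measures $\nu_l$ satisfy
$$\mathbb E\Big\|\int\varphi\otimes\psi\,d\nu_l\Big\|^2\le C\Lambda k^{-1-1/p}(k/n_l)^{2/(2p+1)}\le\frac{C\Lambda r_m}k,\qquad\mathbb E\|v^{(l)}\|^2\le\frac{Cn}{n_lm}.$$
Combine the groups in proportions $n_l/n$. Then $\nu=\sum_l(n_l/n)\nu_l$, so convexity gives the first bound. The groups are disjoint, so
$$\mathbb E\|v\|^2=\sum_l(n_l/n)^2\,\mathbb E\|v^{(l)}\|^2\le C/m .\qquad∎$$

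## D Proofs for the optimization weights

### D.1 Proof of Theorem 1

Write $m=m_\lambda$, and note that $m\ge n^{1/(2p+1)}\to\infty$. The vector from Proposition 2 has $\max_iv_i\le\|v\|\to_P0$. It is therefore feasible in (2) with probability tending to one, and
$$D(\hat v)+\lambda\|\hat v\|^2=O_P(\Lambda r_m/k+\lambda/m).\tag{18}$$
The increasing function $x\mapsto xr_x/k$ takes the value $\lambda$ at $m^\circ=k(\lambda^pn)^{1/(p+1)}$. Moreover, $m^\circ\le n$ if and only if $\lambda\le\lambda_*$.

*Upper bound on the effective sample size.* If $\lambda>\lambda_*$, then $m=n$ and the bound is immediate. Otherwise $m\ge m^\circ$, so $\lambda/m\le r_m/k$. By (18),
$$D(\hat v)=O_P(\Lambda r_m/k).\tag{19}$$
By (4), the weight outside $\mathcal N(L\Lambda r_m)$ is at most $L^{-1/2}$ times an $O_P(1)$ variable that does not depend on $L$. This proves the concentration statement in (b).

If a set $\mathcal N$ carries at least half of the weight, the Cauchy–Schwarz inequality gives $\mathrm{ESS}\le4|\mathcal N|$. Taking $L$ large and using (3), we find $\mathrm{ESS}(\hat v)=O_P(\Lambda^pm)$.

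*Lower bound on the effective sample size.* If $\lambda/m\ge r_m/k$, dividing (18) by $\lambda$ gives $\|\hat v\|^2=O_P(\Lambda/m)$. Otherwise $m>m^\circ$, so $m=n_*$ and (19) holds. Apply (5) with $r=k^{-1/p}$ and $\ell=1/\rho$. By (17),
$$\|\hat v\|^2=O_P\Big(\frac1{k\rho}+k^{1/p}\rho\cdot\Lambda k^{-1-1/p}\rho^{-2}\Big)=O_P(\Lambda/n_*).$$
For $p\ge2$ we have $\Lambda=1$, which proves (a). For $p=1$, choose $\beta\ge1-\delta$.

*Lower bound on the criterion.* Let $p\ge2$. On the event $D(\hat v)\le\epsilon r_m/k$, inequality (4) places at least half of the weight in $\mathcal N(C\epsilon r_m)$. By (3) and Markov's inequality,
$$\mathbb P\{D(\hat v)\le\epsilon r_m/k\}\le\mathbb P\{\mathrm{ESS}(\hat v)\le\epsilon^{p/2}m\}+C\epsilon^{p/2}.$$
By (a), the limit superior of the right side tends to zero as $\epsilon\to0$. Together with (19), this proves (b). ∎

### D.2 Proof of Corollary 1

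Since $n_*\ll n$, we can choose $L_n\to\infty$ with $L_n^pn_*\ll n$. The set $\mathcal N(L_nr_{n_*})$ then contains $o_P(n)$ units and carries $\hat v$-mass $1-o_P(1)$. The masses $w^*(X_i,A_i)/n$ sum to $1+o_P(1)$, and each is at most $\Gamma/n$. They therefore assign mass $o_P(1)$ to this set, which proves the first claim.

The second claim follows because $n^{-1}\sum_i\hat w_i^2\asymp_Pn/n_*\to\infty$ while $w^*$ is bounded. ∎

### D.3 A larger target sample

Let $k>n$ and $p\ge2$. Split the target sample into groups with sizes between $\lfloor n/2\rfloor$ and $n$. Apply the construction of Section C.3 to each group with $m=n$, and average the weights in proportion to the group sizes. By convexity and (7), the result has $\mathbb ED(v)\le Cn^{-1-1/p}$ and $\mathbb E\|v\|^2\le C/n$.

The objective at $\hat v$ is thus $O_P(n^{-1-1/p}+\lambda/n)$. If $\lambda\ge n^{-1/p}$, this gives $\|\hat v\|^2=O_P(1/n)$ directly. Otherwise the same bound follows from (5) with $r=n^{-1/p}$ and $\ell=1$, since the proof of (5) did not use $k\le n$. Hence $\mathrm{ESS}(\hat v)\asymp_Pn$.

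## E Proofs for the TSLP estimator

### E.1 Proof of Theorem 2

For $j=0,\dots,3$, Bernstein's inequality on a polynomially fine grid, with the Lipschitz property of $u^jK(u)$ and the continuity of $p_S(a)$, gives
$$\sup_{a\in[0,1]}\Big|\frac1n\sum_i\Big(\frac{A_i-a}h\Big)^jK_{ha}(A_i)-p_S(a)\int_{-a/h}^{(1-a)/h}u^jK(u)\,du\Big|\to_P0.\tag{20}$$
For $h\le1/2$, the range of integration contains $[0,1]$ or $[-1,0]$. With probability tending to one, the eigenvalues of $\hat S_{ha}$ therefore lie in $[c,C]$ for all $a$. On this event,
$$|L_i(a)|\le Ch^{-1}1\{|A_i-a|\le h\},\qquad\frac1n\sum_i|L_i(a)|\le C.$$
Also $(1,0)\hat S_{ha}^{-1}(1,u)^\top\ge c-C|u|$ and $K(0)>0$. Hence $L_i(a)\ge c/h$ whenever $|A_i-a|\le c'h$, for a small constant $c'>0$. It follows that $\int_0^1L_i^2$ lies between $c/h$ and $C/h$ for every $i$. Thus
$$\int_0^1\operatorname{var}\{\hat\theta(a)\mid\mathcal D\}\,da=\sum_i\hat v_i^2\tau^2(X_i,A_i)\int_0^1L_i^2\ \asymp_P\ \frac{\|\hat v\|^2}h.$$
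Theorem 1 gives (a). For the oracle weights, $\sum_i\{w^*(X_i,A_i)/n\}^2\asymp_P1/n$ by the law of large numbers.

For (b), let $\theta_k(a)=k^{-1}\sum_j\mu^*(X_j^T,a)$. For either choice of weights,
$$\mathbb E\{\hat\theta(a)\mid\mathcal D\}=\frac1n\sum_iL_i(a)\theta_k(A_i).$$
The smoother reproduces affine functions, and $\partial_a^2\mu^*$ is uniformly continuous. By Taylor's theorem, this mean equals $\theta_k(a)+h^2b_n(a)$, where, uniformly in $a$,
$$b_n(a)=\frac{\theta_k''(a)}{2n}\sum_iL_i(a)\Big(\frac{A_i-a}h\Big)^2+o_P(1).$$
The function $b_n$ is uniformly bounded with probability tending to one. By (20) and the law of large numbers, it converges in probability in $L^2[0,1]$ to
$$b=\tfrac12\theta''\int u^2K(u)\,du\ne0.$$
By the Hilbert-space central limit theorem, $\sqrt k(\theta_k-\theta)$ converges in law to a centred Gaussian element $\mathbb G$. Its covariance is nonzero by Assumption 4.

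Every subsequence has a further subsequence along which $h^2/(h^2+k^{-1/2})$ converges to some $t\in[0,1]$. Along it,
$$\frac{\mathbb E(\hat\theta\mid\mathcal D)-\theta}{h^2+k^{-1/2}}\rightsquigarrow tb+(1-t)\mathbb G\quad\text{in }L^2[0,1].$$
The limit is almost surely nonzero. The integrated squared conditional bias is therefore $\asymp_Ph^4+k^{-1}$. Adding the variance proves (b). ∎

### E.2 Proof of Corollary 2

The function $h\mapsto(mh)^{-1}+h^4$ has minimum of order $m^{-4/5}$. This order is attained at $h=m^{-1/5}$, which satisfies Assumption 3 for $m\in[n_*,n]$. The ratio
$$\frac{m^{-4/5}+k^{-1}}{n^{-4/5}+k^{-1}}$$
diverges if and only if $m\ll n$ and $m\ll k^{5/4}$. Substitute $m=n_*$ for (i), $m\asymp\min\{n,kn^{1/(p+1)}\}$ for (ii), and $m=n$ for (iii). ∎
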